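# Smoothing the taut string by relaxation: a counterexample, and a short convergence proof for an amended QSOR method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Majidi and Davies state that their QSOR iteration converges to the solution of the smoothing problem whenever that solution is unique. A five-point example shows that this is false for the iteration as printed. We amend the correction of the active intervals and give a short, self-contained convergence proof for the amended iteration. It covers any number of extreme values, any feasible start and any relaxation parameter in $(0,2)$, and needs only uniqueness of the solution. The amendment makes an iteration more expensive. For monotone regression functions, polynomially many affine corrections per iteration suffice.

## 1 Introduction

Given observations $y_i=y(t_i)$ at $t_i=i/n$, Majidi and Davies [7] seek the smoothest regression function which has the extreme values of the taut string and whose cumulative sums lie in its tube. They treat this quadratic program with QSOR, a relaxation method adapted from Metzner [9]. Their main result, Theorem 4.1 of [7], asserts that QSOR converges to the solution when the solution is unique. Parts of the proof are referred to Löwendick [6].

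That theorem cannot be proved as stated, because the printed iteration can stop at a vector which is not optimal (Theorem 4.1 below). We therefore prove its conclusion, under its hypothesis, for an iteration with additional relaxation steps on the active intervals (Theorem 4.2). The proof consists of one inequality, a short lemma of linear algebra and a compactness argument. It needs no multipliers, no special form of the quadratic and no result from [6] or [7]. A separate argument shows that in the convex case, the one for which [7] writes out the iteration, the additional steps may all be taken affine (Theorem 4.3).

The counterexample concerns only the iteration printed in [7]. We have not seen the authors' implementation or the dissertations [6] and [9], and we make no claim about them.

## 2 Taut string

Every vector $F\in\mathbb R^n$, $n\ge3$, is extended by $F_0=0$. We write

$$f_i=F_i-F_{i-1},\qquad \Delta_iF=F_{i+1}-2F_i+F_{i-1}=f_{i+1}-f_i .$$

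Let $Y$ be the vector of cumulative sums of $y$. For $\lambda\in\mathbb R^n_+$ put $L=Y-\lambda$ and $U=Y+\lambda$. The taut string of Davies and Kovac [3] is the shortest path from $(0,0)$ to $(n,Y_n)$ between $L$ and $U$. It prescribes where $f$ is to increase and where it is to decrease. We record this by signs $s_1,\dots,s_{n-1}\in\{-1,0,1\}$, where $0$ means no restriction. No other property of the string enters the convergence proofs.

## 3 The smoothing problem

The feasible set is the compact polytope

$$K=\{F:\ L\le F\le U,\ \ s_i\Delta_iF\ge0\ \ (1\le i<n)\}.$$

The problem QP3 of [7] is to minimize over $K$ the positive semidefinite form

$$S(F)=\sum_{i=2}^{n-1}(f_{i+1}-2f_i+f_{i-1})^2=\sum_{i=1}^{n-2}(\Delta_{i+1}F-\Delta_iF)^2=\langle QF,F\rangle ,$$

where $Q$ is symmetric. The problem is *nondegenerate* if it has exactly one solution.

### 3.1 Quadratic programming

The general ideas used below are known. For box constraints, projected over-relaxation and its descent inequality are classical; see Cryer [2]. With coupled constraints, coordinate directions no longer suffice. Lewis and Torczon [5] and Kolda, Lewis and Torczon [4] use finite sets of directions adapted to the nearly active constraints, and this is the closest precedent for our amendment. The use of a tolerance for activity goes back to Zoutendijk [13]. Related methods are given by Beck and Hallak [1] and by Mazumder and Wang [8].

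Our elementary directions come from the elementary vectors of Rockafellar [10], and Lemma 6.1 is a form of his conformal decomposition. Tseng and Yun [11] used that decomposition for block coordinate descent. Allowing arbitrary non-increasing steps between the controlled ones is the spacer step device of Zangwill [12]. We have not found Theorems 4.1 and 4.3 in the literature.

## 4 QSOR

Fix $\omega\in(0,2)$. Let $F\in K$ and $d\ne0$, and write $[\tau_-,\tau_+]=\{\tau:F+\tau d\in K\}$. To *relax along* $d$ is to replace $F$ by $F+\tau d$, where

$$\tau=\operatorname{med}\{\tau_-,\tau_+,\tau_0\},\qquad \tau_0=-\omega\,\frac{\langle QF,d\rangle}{S(d)} .$$

We put $\tau_0=0$ if $S(d)=0$. The result is feasible. It is unchanged if $d$ is multiplied by a nonzero number, so we fix one representative of each direction.

### 4.1 The printed iteration

The iteration of [7] starts from an arbitrary feasible vector. It relaxes along the unit vectors $e_1,\dots,e_n$. Then, on each interval $B$ on which the current vector $F$ is linear, it subtracts $\hat\alpha(at_j+b)$ from $F_j$. Here

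$$a=\frac{\sum_{j\in B}t_j(QF)_j}{S(t\mathbf 1_B)},\qquad b=\frac{\sum_{j\in B}(QF)_j}{S(\mathbf 1_B)},\tag{4.1}$$

and $\mathbf 1_B$ is the indicator vector of $B$. The factor $\hat\alpha$ is left undefined in [7]. The proof there requires that a correction retain feasibility and not increase $S$. We allow every choice with these two properties.

**Theorem 4.1** *(counterexample) Let $n=5$, $y=(6,-4,22,22,13)$ and $\lambda_i=6$ for all $i$. Then QP3 is nondegenerate and has minimum $0$. The vector $F^0=(0,8,24,40,56)$ is feasible and $S(F^0)=64$. The printed iteration leaves $F^0$ fixed for every $\omega\in(0,2)$ and every allowed choice of $\hat\alpha$. This holds whether all intervals of linearity or only the maximal ones are corrected.*

The proof in [7] infers $a=b=0$ from stationarity. In the example $(a,b)\neq(0,0)$, but a constraint blocks the correction.

### 4.2 The amended iteration

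Fix any $\varepsilon>0$. At $F\in K$ we mark the indices

$$I=\{i:\min(F_i-L_i,\,U_i-F_i)\le\varepsilon\},\qquad J=\{i:|\Delta_iF|\le\varepsilon\}.$$

The *active intervals* are obtained by joining those triples $\{i-1,i,i+1\}$, $i\in J$, which overlap, and omitting the index $0$. The *tests* are the linear functionals

$$d\mapsto\Delta_id\quad(i\in J),\qquad\qquad d\mapsto d_i\quad(i\in I\ \text{ or }\ i-1\notin J).$$

Induction on $i$ shows that only $d=0$ is annihilated by all tests. A vector $d\ne0$ is an *elementary direction* if the tests which annihilate it determine it up to a factor. Up to factors there are finitely many such directions.

**Amended QSOR.** Starting from $F^k\in K$:

1. Mark $I$ and $J$ at $F^k$.
2. Relax along $e_1,\dots,e_n$.
3. Relax once along each remaining elementary direction, in any order.
4. Let $F^{k+1}$ be the resulting vector, or any feasible vector at which $S$ is no larger.

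Step 2 is the sweep of [7]. Step 4 may contain the printed corrections (4.1). Thus the amendment is step 3, with the marks it requires.

**Theorem 4.2** *(convergence) Let the signs $s_i$ be arbitrary, and let $F^0\in K$, $\omega\in(0,2)$ and $\varepsilon>0$. Every cluster point of the amended QSOR sequence solves QP3. If QP3 is nondegenerate, then*

- *$(F^k)_{k=0}^\infty$ converges in $\mathbb R^n$;*
- *its limit is the solution of QP3.*

Step 3 is local. Each test involves only one active interval, or one point outside the active intervals. An elementary direction is therefore supported in one such interval or point.

An active interval with $\ell$ points, $m$ of them in $I$, carries at most $\ell+m$ tests. An elementary direction on it is determined by $\ell-1$ of these, so there are at most $\binom{\ell+m}{m+1}$ directions. This bound is $\ell$ when $m=0$, but it is exponential when $m$ is comparable to $\ell$.

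In the convex case a polynomial family is always enough. For $1\le\nu\le\mu\le n$ and an integer $p\in[\nu-1,\mu+1]$, a *ramp* is a nonzero vector equal to $t_j-t_p$ for $\nu\le j\le\mu$ and to zero elsewhere. Relaxing along a ramp is a correction of the form $\hat\alpha(at_j+b)$, as in [7]. An interval with $\ell$ points supports $O(\ell^3)$ ramps.

**Theorem 4.3** *(affine corrections) Suppose that all $s_i=1$, or that all $s_i=-1$. Then Theorem 4.2 remains true if step 3 instead relaxes once along each ramp supported in an active interval.*

## 5 Multigrid QSOR

The multigrid scheme of [7] alternates iterations on the fine grid with computations on a coarser one. Suppose that the fine grid iteration is the amended one. Suppose also that an interpolated coarse grid result is accepted only if it lies in $K$ and does not increase $S$. The coarse grid computation is then an instance of step 4, so Theorems 4.2 and 4.3 apply however the constraints are coarsened. We claim no rate of convergence.

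## 6 Proofs

**Proof of Theorem 4.1:** The bounds are

$$L=(0,-4,18,40,53),\qquad U=(12,8,30,52,65).$$

The taut string is $(4,8,25,42,59)$. Its only bend is a convex one at $U_2$, so all $s_i=1$.

We have $S(F)=0$ exactly when $F_j/j$ is affine in $j$. For a feasible vector of this kind,

$$13\ \ge\ \frac{F_5}{5}=\frac32\cdot\frac{F_4}{4}-\frac12\cdot\frac{F_2}{2}\ \ge\ 15-2 .$$

This forces $F_2=8$ and $F_4=40$, and hence $F=(1,8,21,40,65)$. That vector is feasible, so it is the unique solution.

The second differences of $F^0$ are $(8,8,0,0)$. Hence $F^0\in K$, $S(F^0)=64$ and

$$QF^0=8\gamma,\qquad \gamma=(1,-3,3,-1,0).$$

The sweep does nothing:

- $F_1$ cannot fall, because $F^0_1=L_1$.
- $F_2$ cannot rise, because $F^0_2=U_2$.
- $F_3$ cannot fall and $F_4$ cannot rise, because $\Delta_4F^0=0$.
- $F_5$ does not move, because $\gamma_5=0$.

The same reasons exclude corrections on single points. The other intervals of linearity are listed below. On each of them the denominators in (4.1) are positive, so $b$ and $a$ have the signs of the two sums.

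| $B$ | $\sum_B\gamma_j$ | $\sum_Bj\gamma_j$ | effect of $\hat\alpha>0$ |
|---|---|---|---|
| $[1,2]$ | $-2$ | $-5$ | $F_2>U_2$ |
| $[2,3]$ | $0$ | $3$ | $F_3$ falls, so $\Delta_4F<0$ |
| $[2,4]$, $[2,5]$ | $-1$ | $-1$ | $F_2>U_2$ |
| $[3,4]$, $[3,5]$ | $2$ | $5$ | $F_4<L_4$ |
| $[4,5]$ | $-1$ | $-4$ | $\Delta_4F=\hat\alpha(at_3+b)<0$ |

Thus $\hat\alpha>0$ is never feasible. In every row $\sum_{j\in B}\gamma_j(at_j+b)>0$, so $\hat\alpha<0$ increases $S$. Only $\hat\alpha=0$ remains. □

For the convergence proofs, call $d$ *admissible* at $F\in K$ if

$$d_i\ge0\ \text{ where }F_i=L_i,\qquad d_i\le0\ \text{ where }F_i=U_i,\qquad s_i\Delta_id\ge0\ \text{ where }\Delta_iF=0 .$$

Call $d$ a *descent direction* if in addition $\langle QF,d\rangle<0$. If $F$ is not optimal and $Z$ is, then $Z-F$ is a descent direction, since $2\langle QF,Z-F\rangle\le S(Z)-S(F)<0$.

**Lemma 6.1** *Let $F\in K$. Let $I$ contain every $i$ with $F_i\in\{L_i,U_i\}$, and let $J$ contain every $i$ with $\Delta_iF=0$. For each descent direction $d$ at $F$ there is an elementary descent direction which is annihilated by all tests annihilating $d$.*

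**Proof:** Suppose that $d$ is not elementary. Then some $v$, not a multiple of $d$, is annihilated by all tests annihilating $d$. Subtracting a multiple of $d$ from $v$, we may assume $\langle QF,v\rangle=0$.

Since $v\ne0$, there are tests $\varphi$ with $\varphi(v)\ne0$. Among the corresponding numbers $-\varphi(d)/\varphi(v)$, let $\theta$ have the least modulus. In passing from $d$ to $d+\theta v$, no test changes sign, vanishing tests stay zero, and at least one more test vanishes. Admissibility depends only on the signs of the tests, so $d+\theta v$ is again a descent direction. This can be repeated only finitely often. □

**Proof of Theorem 4.2:** In a relaxation step, $\tau$ lies between $0$ and $\tau_0$. Hence

$$S(F)-S(F+\tau d)=\Big(\frac2\omega\tau\tau_0-\tau^2\Big)S(d)\ \ge\ \Big(\frac2\omega-1\Big)\tau^2S(d).$$

The values of $S$ never increase and are nonnegative. Only finitely many directions occur, and $\tau=0$ whenever $S(d)=0$. It follows that the step lengths $\tau$ tend to zero.

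Let $F^*$ be a cluster point. Pass to a subsequence $F^k\to F^*$ along which $I$ and $J$ are constant. Since $\varepsilon>0$, these sets satisfy the hypothesis of Lemma 6.1 at $F^*$. If $F^*$ is not optimal, the lemma gives an elementary descent direction $d$ at $F^*$. We have $S(d)>0$, because $Qd\ne0$.

Each iteration of the subsequence relaxes along $d$, starting from some vector $G^k\in K$. A bounded number of relaxation steps separate $G^k$ from $F^k$, so $G^k\to F^*$.

Moving along $d$ does not reduce the slack of any constraint active at $F^*$. Every other constraint has positive slack at $F^*$. So there is a $\delta>0$ with $G^k+\delta d\in K$ for all large $k$. The step from $G^k$ along $d$ therefore satisfies

$$\tau\ \ge\ \min\Big\{\delta,\ -\omega\frac{\langle QG^k,d\rangle}{S(d)}\Big\}\ \longrightarrow\ \min\Big\{\delta,\ -\omega\frac{\langle QF^*,d\rangle}{S(d)}\Big\}>0 .$$

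This contradicts $\tau\to0$, so every cluster point is optimal. If the solution is unique, the sequence lies in the compact set $K$ and has just one cluster point. It therefore converges to the solution. □

**Proof of Theorem 4.3:** By symmetry we may take all $s_i=1$. Let $F\in K$ be non-optimal, and put $c_i=\Delta_iF\ge0$ and $g=QF$. A *piece* is a maximal interval $[\nu,\mu]\subset[0,n]$ with $\mu\ge\nu+2$ on which $F$ is linear. Two pieces meet at most in a common endpoint.

We show that $F$ has a descent direction which is a multiple of a unit vector or of a ramp supported in a piece. The preceding proof then applies with this fact in place of Lemma 6.1. Indeed, each piece of $F^*$, apart from the index $0$, lies in an active interval along the subsequence.

Put $c_0=c_n=0$. Differentiating $S$ shows, for $2\le i\le n-2$, that

$$c_{i-1}=c_{i+1}=0\quad\Longrightarrow\quad g_i=-(c_{i-2}+6c_i+c_{i+2})\le0 .\tag{6.1}$$

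*Reduction to one piece.* Let $d$ be a descent direction. At a common endpoint $i$ of two pieces we have $c_i>0$, so $g_i<0$ by (6.1). If $F_i<U_i$, then $e_i$ is a descent direction and we are done. Otherwise $d_i\le0$, and raising $d_i$ to zero leaves a descent direction. So we may assume that $d$ vanishes at all common endpoints.

Now $d$ is the sum of its restrictions to the pieces and to the remaining single points. Each restriction is admissible, so one of them is a descent direction. If it belongs to a single point we are done. Thus we may assume that $d$ is supported in one piece $B=[\nu,\mu]$, on which it is convex.

Apply Lemma 6.1 with $I=\{1,\dots,n\}$ and $J=\{i:c_i=0\}$. This makes $d$ elementary without enlarging its support. Suppose that $d$ has $\kappa$ kinks inside $B$ and $z$ zeros in $B$. The sequences on $B$ which have no other kinks and vanish at these zeros form a space of dimension at least $\kappa+2-z$. Extended by zero, they are annihilated by every test which annihilates $d$. Hence $z\ge\kappa+1$.

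Say that $v$ *follows* $d$ if $v$ is convex on $B$ and each $v_j$ is zero or has the sign of $d_j$. Such a $v$ is admissible. It is therefore enough to write some descent direction as a nonnegative combination of ramps, or negatives of ramps, which follow $d$.

*The case $d\ge0$.* A nonnegative convex sequence on $B$ with a zero at $p$ is a nonnegative combination of the hinges $(r-j)_+$ for $\nu<r\le p$ and $(j-r)_+$ for $p\le r<\mu$. The hinges which occur are multiples of ramps and follow $d$.

*The case where $d$ has a negative entry.* Convexity gives $z\le2$, so $\kappa\le1$. If $\kappa=0$, then $d$ is affine on $B$ with a zero, and so is a multiple of a ramp.

If $\kappa=1$, then $d$ has two zeros $p<q$. It is negative strictly between them, has its kink there, and is positive on $B\setminus[p,q]$. Form $d'$ by replacing $d$ with its chord on

$$[\max(p,\nu+1),\ \min(q,\mu-1)].$$

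This only raises entries in $[\nu+2,\mu-2]$, where $g\le0$ by (6.1). Also $d'$ follows $d$. Hence $d'$ is a descent direction. There are three possibilities.

- If $\nu<p$ and $q<\mu$, then $d'\ge0$, and the hinge decomposition applies.
- If $p=\nu$ and $q<\mu$, then $d'$ is a nonnegative combination of $(j-q)\mathbf 1_{[\nu+1,\mu]}$ and $(j-q)_+\mathbf 1_B$. The case $\nu<p$, $q=\mu$ is symmetric.
- If $p=\nu$ and $q=\mu$, then on $[\nu+1,\mu-1]$ the vector $d'$ agrees with an affine function which is nonpositive at $\nu$ and $\mu$. So $d'$ is a nonnegative combination of $(\nu-j)\mathbf 1_{[\nu+1,\mu-1]}$ and $(j-\mu)\mathbf 1_{[\nu+1,\mu-1]}$.

Each summand is a multiple of a ramp and follows $d$. One of them is therefore a descent direction. □
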